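\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{ckk}{The CKK claim}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\items}{\mathcal{I}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sw}{\mathsf{SW}}
\newcommand{\util}{\mathsf{U}}
\newcommand{\egal}{\mathsf{E}}
\newcommand{\lognash}{\mathsf{lgN}}
\newcommand{\PeqNP}{\mathrm{P}=\mathrm{NP}}

\title{On the Hardness of Interim Envy-Free Matching Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Caragiannis, Kanellopoulos, and Kyropoulou on interim
envy-freeness (iEF) states that, with equally many agents and items, an iEF
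lottery of maximum expected utilitarian, egalitarian, or log-Nash welfare can
be computed in polynomial time whenever an iEF lottery exists. We do not give a
simpler proof of this theorem: we show that it is false unless $\PeqNP$. By a
short reduction from satisfiability, deciding whether an iEF lottery exists is
NP-complete, already for values in $\{0,1,2\}$. Maximizing each objective
remains NP-hard when an iEF lottery is supplied with the input. We locate the
error in the published proof with a three-agent example. We then recover a
restricted form of the theorem from one explicit linear program. It applies
when only a constant number of agents use more than two distinct values, with
log-Nash welfare optimized to any prescribed additive precision.
\end{abstract}

\section{Introduction}
When rooms, offices, or jobs are handed out one per person, somebody usually
ends up envious. A lottery can help, especially if each participant sees only
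her own outcome. A lottery is \emph{interim envy-free} (iEF) if every agent,
having seen her item, values it at least as much as she expects to value the
item of any other given agent.

Caragiannis, Kanellopoulos, and Kyropoulou~\cite{CKK} began the algorithmic
study of this notion. Their main theorem, which we call the \emph{CKK claim},
says that welfare-maximizing iEF lotteries over matchings can be computed in
polynomial time. Their argument combines the ellipsoid method, a matching
problem with weights on pairs of edges, and a decomposition theorem for
centro-symmetric matrices. It is natural to ask for a simpler proof. Our answer
is that any proof of the full statement would prove $\PeqNP$. The obstacle can
be seen with four agents.

\begin{table}[ht]
\centering
\caption{The values in Example~\ref{ex:intro}.}\label{tab:intro}
\smallskip
\begin{tabular}{c|cccc}
\hline
 & $a$ & $b$ & $c$ & $d$\\
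\hline
$1$ & $1$ & $1$ & $2$ & $0$\\
$2$ & $0$ & $1$ & $1$ & $0$\\
$3$ & $0$ & $1$ & $1$ & $1$\\
$4$ & $0$ & $1$ & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

\begin{example}\label{ex:intro}
In the instance of Table~\ref{tab:intro}, an agent who receives value $0$
envies someone in expectation. So an iEF lottery always gives $a$ to agent~$1$,
and gives $b$ or $c$ to agent~$2$. Agent~$1$ then has value $1$, while her
expected value for the item of agent~$2$ is $1+\Pr[\text{agent $2$ gets }c]$.
Hence agent~$2$ can \emph{never} get $c$. Item $c$ does no harm elsewhere: if
agent~$2$ gets $b$ and a fair coin divides $c$ and $d$ between agents $3$
and~$4$, then agent~$1$ expects each of them to hold value $1$, and the lottery
is iEF.
\end{example}

Thus a condition on averages can dictate which item another agent receives in
every outcome. This is enough to encode the clauses of a Boolean formula.

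\subsection{Overview and significance of the results}
In Section~\ref{sec:hard} we show that deciding whether a matching instance has
an iEF lottery is NP-complete, even for values in $\{0,1,2\}$
(Theorem~\ref{thm:exist}). The reduction has two small gadgets and relies only
on the NP-hardness of 3-SAT. Allowing an additive violation of $1/n$, where $n$
is the number of agents, does not help (Corollary~\ref{cor:approx}). Nor is
existence the only difficulty: each of the three welfare objectives is NP-hard
to maximize even if some iEF lottery is given (Theorem~\ref{thm:opt}).

In Section~\ref{sec:error} we identify the step of~\cite{CKK} that fails. The
separation oracle there optimizes over a polytope with integral vertices, but
these vertices need not be matchings (Example~\ref{ex:error}). This observation
needs no complexity assumption. It does not affect the results of~\cite{CKK} on
the relations between fairness notions or on the price of iEF.

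In Section~\ref{sec:alg} we prove two weaker forms of the CKK claim
(Corollaries~\ref{cor:few} and~\ref{cor:relax}). First, the claim holds when
only a constant number of agents use more than two distinct values. Second, on
every matching instance that has an iEF lottery, the optimal iEF welfare can be
matched in polynomial time by a lottery that is ex-ante envy-free and ex-post
proportional, though possibly not iEF. Finally, we show that the unrestricted
claim is equivalent to $\PeqNP$ (Theorem~\ref{thm:equiv}). In these three
results, log-Nash welfare is optimized to a prescribed additive precision.

\subsection{Further related work}
Interim envy-freeness goes back to Palfrey and Srivastava~\cite{PS87}. The
closest work is~\cite{CKK}, from which we take the model, the linear form of
the iEF conditions, and the argument that iEF implies proportionality. The
device of hiding a coveted item by tossing a coin between two indifferent
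agents also comes from the opening example of that paper. The CKK claim has
been quoted in later work (e.g.,~\cite{CHR23}), and we know of no earlier
correction or alternative proof.

Kawase et al.~\cite{KSSY26} study another condition on the joint outcomes of
pairs of agents, namely that each agent envies each other agent with
probability at most $1/2$. Li, He, and Li~\cite{LHL26} prove that it is
NP-complete to decide whether a given doubly stochastic matrix has a
decomposition of this kind. Their reduction also uses filler agents, but it
concerns ordinal preferences and prescribed marginals.

The matching problem used as an oracle in~\cite{CKK} is Lawler's quadratic
assignment problem~\cite{L63}, whose NP-hardness is classical~\cite{SG76}. This
alone says nothing about the hardness of iEF, which might have had a different
algorithm. Our positive results combine the Birkhoff--von Neumann
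theorem~\cite{B46} with Balas's formulation of the convex hull of a union of
polytopes~\cite{B98}.

\section{Preliminaries}\label{sec:prelim}
A \emph{matching instance} has a set $\agents$ of $n$ agents, a set $\items$ of
$n$ items, and rational values $v_i(j)\geq 0$. We write
$v_i(\items)=\sum_j v_i(j)$. A \emph{matching} is a bijection
$\mu:\agents\to\items$. It is \emph{proportional} if
$v_i(\mu(i))\geq v_i(\items)/n$ for all $i$. Its utilitarian, egalitarian, and
log-Nash welfare are
\[
\util(\mu)=\sum_i v_i(\mu(i)),\qquad
\egal(\mu)=\min_i v_i(\mu(i)),\qquad
\lognash(\mu)=\sum_i \ln v_i(\mu(i)).
\]
Throughout, $\sw$ denotes any one of these three functions.

\subsection*{Lotteries and interim envy-freeness}
A \emph{lottery} $\Q$ is a probability distribution over matchings. Algorithms
represent it by listing its support with the probabilities. It is \emph{ex-post
proportional} if its support consists of proportional matchings, and
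\emph{ex-ante envy-free} if $\E[v_i(\mu(i))]\geq\E[v_i(\mu(k))]$ for all $i,k$.
For $\epsilon\geq0$, it is \emph{$\epsilon$-iEF for agent $i$} if
\begin{equation}\label{eq:ief}
\E_{\mu\sim\Q}[\,v_i(\mu(k))\mid \mu(i)=j\,]\leq v_i(j)+\epsilon
\end{equation}
for all $k\neq i$ and all items $j$ that $i$ receives with positive
probability. It is \emph{$\epsilon$-iEF} if this holds for every agent, and iEF
means $0$-iEF. For $\epsilon=0$, multiplying by $\Pr[\mu(i)=j]$ gives the
equivalent linear conditions
\begin{equation}\label{eq:linear}
\sum_{\mu:\,\mu(i)=j}\Q(\mu)\bigl(v_i(j)-v_i(\mu(k))\bigr)\geq 0
\qquad\text{for all } j\in\items,\ k\neq i.
\end{equation}
Summing over $j$ shows that iEF lotteries are ex-ante envy-free.

The statement under examination is Theorem~5.1 of~\cite{CKK}. (All numbering
refers to the arXiv version.)

\begin{ckk}
For each $\sw\in\{\util,\egal,\lognash\}$, some polynomial-time algorithm takes
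any matching instance that has an iEF lottery and returns an iEF lottery of
maximum expected $\sw$.
\end{ckk}

We measure time in the length of the input, which is polynomial in $n$ on our
hard instances. Since logarithms are in general irrational, \emph{maximizing
expected $\lognash$ will mean maximizing it within an additive $2^{-q}$}, for
an integer $q\geq1$ given in unary. Our hardness results hold for $q=1$, and
hence for exact maximization as well.

We need two basic facts. The case $\epsilon=0$ of the first
is~\cite[Lemma~3.4]{CKK}.

\begin{lemma}\label{lem:prop}
If an $\epsilon$-iEF lottery gives item $j$ to agent $i$ with positive
probability, then $n\,v_i(j)\geq v_i(\items)-(n-1)\epsilon$. In particular, iEF
lotteries are ex-post proportional.
\end{lemma}
\begin{proof}
Sum~\eqref{eq:ief} over $k\neq i$. The left-hand sides add up to
$v_i(\items)-v_i(j)$.
\end{proof}

\begin{lemma}\label{lem:short}
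The iEF lotteries of a matching instance form a (possibly empty) polytope, each
vertex of which has a representation of polynomial length.
\end{lemma}
\begin{proof}
Apart from non-negativity, the constraints are~\eqref{eq:linear} for all $i$
and $\sum_\mu\Q(\mu)=1$. There are at most $n^3$ of them. So a vertex has at
most $n^3$ non-zero coordinates, and these solve a non-singular square
subsystem. By Cramer's rule they have polynomial length.
\end{proof}

If some agent values every item at $0$, then $\lognash$ is identically
$-\infty$ and any feasible lottery is optimal. We exclude this case when
maximizing $\lognash$, so that $\lognash$ is finite on proportional matchings.
Replacing each finite $\ln v_i(j)$ by a rational number within $2^{-q}/(2n)$
changes the expected welfare by at most $2^{-q}/2$. It therefore suffices for
our algorithms to maximize this rounded objective exactly.

\section{Interim envy-freeness vs.\ satisfiability}\label{sec:hard}
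The main result of this section is the following.

\begin{theorem}\label{thm:exist}
Deciding whether a matching instance has an iEF lottery is NP-complete, even if
all values lie in $\{0,1,2\}$ and each agent has positive value for at most
four items.
\end{theorem}

Let $\varphi$ be a formula in conjunctive normal form, with each clause viewed
as a non-empty set of literals. We write $\bar\ell$ for the negation of a
literal $\ell$. The instance $I_\varphi$ consists of the following gadgets.
\begin{itemize}
\item A variable $x$ contributes three items $x,\bar x,z_x$ and three agents: a
\emph{selector} $s_x$ and two \emph{fillers}.
\item A clause $C$ contributes two items $w_C,z_C$ and two fillers. For each
$\ell\in C$ it also contributes an item $g_{C,\ell}$ and an agent $o_{C,\ell}$,
called an \emph{observer}.
\end{itemize}
Each gadget has as many agents as items. Table~\ref{tab:red} gives the values.
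The idea is that some observer of $C$ must accept $w_C$, and she then forces
her literal to be true as in Example~\ref{ex:intro}.

\begin{table}[ht]
\centering
\caption{The instance $I_\varphi$. All values not listed are $0$.}\label{tab:red}
\smallskip
\begin{tabular}{l|ll}
\hline
agent & items of value $1$ & items of value $2$\\
\hline
selector $s_x$ & $x,\ \bar x$ & none\\
each filler of $x$ & $x,\ \bar x,\ z_x$ & none\\
observer $o_{C,\ell}$ & $w_C,\ \ell$ & $g_{C,\ell},\ \bar\ell$\\
each filler of $C$ & $z_C$ and $g_{C,\ell}$ for all $\ell\in C$ & none\\
\hline
\end{tabular}
\end{table}

Call a matching \emph{positive} if it gives every agent positive value. In a
positive matching $\mu$, each selector $s_x$ holds $x$ or $\bar x$. Let
$\alpha_\mu$ be the truth assignment that makes the literals held by the
selectors true.

\begin{lemma}\label{lem:structure}
In a positive matching, for every clause $C$, exactly one observer of $C$ holds
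$w_C$, and every other observer $o_{C,\ell}$ of $C$ holds $g_{C,\ell}$.
\end{lemma}
\begin{proof}
The three agents of a variable gadget value only its three items, so they take
all of them. This leaves only $w_C$ and $g_{C,\ell}$ for $o_{C,\ell}$. Someone
holds $w_C$, and only the observers of $C$ value it.
\end{proof}

\begin{lemma}\label{lem:sound}
Let $\Q$ be an $\epsilon$-iEF lottery for $I_\varphi$, where
$0\leq\epsilon\leq 1/n$. Then every matching in its support is positive, and
each clause is false under $\alpha_\mu$ with probability at most $\epsilon$. In
particular, if $\Q$ is iEF, then $\alpha_\mu$ satisfies $\varphi$ for every
$\mu$ in its support.
\end{lemma}
\begin{proof}
Every agent has $v_i(\items)\geq2$, so positivity follows from
Lemma~\ref{lem:prop}. Fix a clause $C$, and condition on an event of positive
probability of the form ``$o_{C,\ell}$ holds $w_C$''. This observer has value
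$1$. The selector of the variable of $\ell$ holds $\ell$ or $\bar\ell$, so the
observer's expected value for the selector's item is
\[
1+\Pr[\,\ell\text{ is false under }\alpha_\mu\mid \mu(o_{C,\ell})=w_C\,].
\]
By~\eqref{eq:ief}, this conditional probability is at most $\epsilon$, and
hence so is the conditional probability that $C$ is false. By
Lemma~\ref{lem:structure}, these events partition the support as $\ell$ ranges
over $C$.
\end{proof}

\begin{lemma}\label{lem:complete}
From an assignment $\alpha$ that satisfies $\varphi$, one can construct in
polynomial time an iEF lottery for $I_\varphi$ with $\alpha_\mu=\alpha$
throughout its support.
\end{lemma}
\begin{proof}
Give each selector her true literal. In each clause $C$, choose a true literal
$\ell_C$, give $w_C$ to $o_{C,\ell_C}$, and give $g_{C,\ell}$ to every other
observer $o_{C,\ell}$. Each gadget now has two items left: the false literal
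and $z_x$, or $g_{C,\ell_C}$ and $z_C$. Give them to its two fillers in any
order. Then toss one fair coin, and on heads swap the items within every pair
of fillers.

Every agent other than the chosen observers always gets an item of maximum
value to her, and so has no envy. A chosen observer $o_{C,\ell_C}$ always holds
$w_C$, of value $1$, so conditioning on her item has no effect. She values
three other items. The item $\ell_C$, of value $1$, is held by a selector. Each
of the two items of value $2$ alternates with an item of value $0$ between two
fillers, so she expects each of these four fillers to hold value $1$. All
remaining agents hold items of value $0$ to her.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, $I_\varphi$ has an iEF
lottery if and only if $\varphi$ is satisfiable. Satisfiability is NP-hard for
clauses of at most three literals~\cite{K72}, and in that case no agent values
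more than four items. For membership in NP, guess a vertex as in
Lemma~\ref{lem:short} and check that it is a lottery
satisfying~\eqref{eq:linear}.
\end{proof}

Scaling an agent's values does not affect iEF, so the problem is also
NP-complete when $v_i(\items)=1$ for all $i$. The same two lemmas show that
small violations of iEF do not make it easier.

\begin{corollary}\label{cor:approx}
For matching instances with values in $\{0,1,2\}$, it is NP-hard to distinguish
those that have an iEF lottery from those that have no $(1/n)$-iEF lottery.
\end{corollary}
\begin{proof}
If $\varphi$ is satisfiable, apply Lemma~\ref{lem:complete}. Conversely,
suppose that $I_\varphi$ has a $(1/n)$-iEF lottery. There are fewer than $n$
clauses, so by Lemma~\ref{lem:sound} and the union bound, $\alpha_\mu$
satisfies $\varphi$ with positive probability.
\end{proof}

This also affects the subsidy minimization algorithm
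of~\cite[Section~6.3]{CKK}. That algorithm is to return a lottery and
non-negative payments that together are $\epsilon$-iEF, at the least expected
cost needed for exact iEF. For satisfiable $\varphi$ this cost is $0$ on
$I_\varphi$, so the returned lottery is itself $\epsilon$-iEF. With
$\epsilon=1/n$, its support reveals a satisfying assignment. Hence no such
algorithm runs in time polynomial in the input length and $1/\epsilon$, unless
$\PeqNP$.

We next turn to instances on which existence is not in doubt.

\begin{theorem}\label{thm:opt}
For each $\sw\in\{\util,\egal,\lognash\}$, computing an iEF lottery of maximum
expected $\sw$ in a matching instance is NP-hard, even if all values lie in
$\{0,1,2,4\}$ and an iEF lottery is given with the input.
\end{theorem}
\begin{proof}
Given $\varphi$, take a new variable $y$ and add the literal $\bar y$ to every
clause, obtaining $\varphi'$. In $I_{\varphi'}$, double all values, and then
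lower the value of $s_y$ for $\bar y$ from $2$ to $1$.

Lemma~\ref{lem:structure} and the case $\epsilon=0$ of Lemma~\ref{lem:sound}
still hold, because the same values are positive and the observers' values have
only been scaled. Lemma~\ref{lem:complete} needs one new check, for $s_y$ when
$y$ is false. She then has value $1$, and the item $y$, of value $2$,
alternates with $z_y$ between two fillers. So this lemma still holds too.
Applied to any assignment with $y$ false, it yields the iEF lottery that we
supply with the input.

By Lemma~\ref{lem:structure}, the agents other than $s_y$ receive the same
multiset of values in every positive matching, and each of these values is $2$
or $4$. Agent $s_y$ receives $2$ if $y$ is true and $1$ otherwise. Hence there
is a number $c$, depending only on the instance and on $\sw$, such that every
iEF lottery satisfies
\[
\E[\sw(\mu)]=c+\delta\cdot\Pr[\,y\text{ is true under }\alpha_\mu\,],
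\]
where $\delta=1$ for $\util$ and $\egal$, and $\delta=\ln 2$ for $\lognash$.

If $\varphi$ is satisfiable, the optimum is $c+\delta$ by
Lemma~\ref{lem:complete}. Since $\delta>1/2$, every iEF lottery within $1/2$ of
the optimum then has a matching with $y$ true in its support. If $\varphi$ is
unsatisfiable, no iEF lottery has such a matching, by Lemma~\ref{lem:sound}. So
inspecting the output decides whether $\varphi$ is satisfiable.
\end{proof}

\section{Edge-pair-weighted matchings vs.\ their relaxation}\label{sec:error}
We now explain where the argument of~\cite[Section~5]{CKK} fails. It dualizes
the linear program with constraints~\eqref{eq:linear} and reduces separation
for the dual to a problem called 2EBM: given weights $\psi(i,j,k,h)$ for agents
$i\neq k$ and items $j\neq h$, find a matching $\mu$ that maximizes
$\sum_{i\neq k}\psi(i,\mu(i),k,\mu(k))$. To solve 2EBM, it maximizes
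$\sum\psi(i,j,k,h)\,t(i,j,k,h)$ over all $t\geq0$ that satisfy
\begin{equation}\label{eq:relax}
\sum_{j\neq h}t(i,j,k,h)=1\ \ (i\neq k),\qquad
\sum_{i\neq k}t(i,j,k,h)=1\ \ (j\neq h),\qquad
t(i,j,k,h)=t(k,h,i,j).
\end{equation}
Lemma~5.4 of~\cite{CKK} shows that the vertices of this polytope are integral.
The error is the inference that integral solutions correspond to matchings. An
integral solution is a bijection from pairs of agents to pairs of items, and
nothing forces two pairs that share an agent to agree on her item.

\begin{example}\label{ex:error}
Take agents $1,2,3$ and items $a,b,c$. Let $t$ be $1$ on
\[
(1,a,2,b),\quad(2,b,1,a),\quad(2,b,3,c),\quad(3,c,2,b),\quad(1,c,3,a),\quad(3,a,1,c),
\]
and $0$ elsewhere. Each ordered pair of agents and each ordered pair of items
occurs once, and the symmetry condition holds. So $t$
satisfies~\eqref{eq:relax}, although it gives agent~$1$ both $a$ and $c$. For
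the weights $\psi=t$, this point is the unique optimum and has value $6$, which
no matching attains.
\end{example}

No other polynomial-time method solves 2EBM unless $\PeqNP$, by a standard
reduction (cf.~\cite{SG76}). Given a graph on $n\geq3$ vertices, let the items
be its vertices and the agents be the residues modulo $n$. Set
$\psi(i,j,k,h)=1$ if $k=i+1$ and $\{j,h\}$ is an edge, and $0$ otherwise. A
matching of weight $n$ exists exactly when the graph has a Hamiltonian cycle.

\section{Computing efficient lotteries with few interim conditions}\label{sec:alg}
The difficulty in Section~\ref{sec:hard} comes from having many observers. We
now show that the interim conditions of a few agents can be imposed exactly.
For $D\subseteq\agents$, call a lottery \emph{$D$-fair} if it is ex-post
proportional, ex-ante envy-free, and iEF for every agent in $D$. By
Section~\ref{sec:prelim}, an iEF lottery is $D$-fair for every $D$.

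\begin{theorem}\label{thm:alg}
Given a matching instance and a set $D$ of $d$ agents, one can compute a
$D$-fair lottery of maximum expected $\sw$ (within $2^{-q}$ for $\lognash$), or
report that no $D$-fair lottery exists, in time $n^{O(d)}$ times a polynomial
in the input length.
\end{theorem}

The proof uses the polynomial-time solvability of linear programs~\cite{S86}
and the Birkhoff--von Neumann theorem~\cite{B46} in its usual algorithmic form:
a rational doubly stochastic $n\times n$ matrix can be written, in polynomial
time, as a convex combination of at most $n^2$ permutation matrices.

\begin{proof}
A \emph{scenario} $s$ consists of an injection $\beta_s:D\to\items$ and a
threshold $e_s\in\{v_i(j):i\in\agents,\,j\in\items\}$. There are at most
$n^{d+2}$ scenarios. The pair $(i,j)$ is \emph{allowed} in $s$ if
$v_i(j)\geq\max\{e_s,\,v_i(\items)/n\}$ and, when $i\in D$, also
$j=\beta_s(i)$. Take non-negative variables $\lambda_s$ and $X^s_{ij}$, with
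$X^s_{ij}=0$ unless $(i,j)$ is allowed in $s$, subject to
\begin{align}
&\sum_s\lambda_s=1,\qquad
\text{every row and column of $X^s$ sums to $\lambda_s$}
&&\text{for all }s,\label{eq:lp1}\\
&\sum_{s:\,\beta_s(i)=j}\ \sum_{h\in\items}X^s_{kh}\bigl(v_i(j)-v_i(h)\bigr)\geq0
&&\text{for }i\in D,\ j\in\items,\ k\neq i,\label{eq:lp2}\\
&\sum_s\sum_{h\in\items}\bigl(X^s_{ih}-X^s_{kh}\bigr)v_i(h)\geq0
&&\text{for }i,k\in\agents.\label{eq:lp3}
\end{align}
For $\util$, $\egal$, and $\lognash$, respectively, maximize
\[
\sum_{s,i,j}X^s_{ij}\,v_i(j),\qquad
\sum_s\lambda_s e_s,\qquad
\sum_{s,i,j}X^s_{ij}\ln v_i(j),
\]
where the sums run over allowed pairs and the logarithms are rounded as in
Section~\ref{sec:prelim}.

Consider any random pair $(\sigma,\mu)$ of a scenario and a matching such that
$\mu$ uses only pairs allowed in $\sigma$, and put
\begin{equation}\label{eq:law}
\lambda_s=\Pr[\sigma=s],\qquad X^s_{ij}=\Pr[\sigma=s,\ \mu(i)=j].
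\end{equation}
Then $\mu$ is always proportional and~\eqref{eq:lp1} holds. For $i\in D$ we
have $\mu(i)=\beta_\sigma(i)$, so~\eqref{eq:lp2} is exactly~\eqref{eq:linear}.
Also, \eqref{eq:lp3} is exactly ex-ante envy-freeness. Hence $(\lambda,X)$ is
feasible if and only if the distribution of $\mu$ is $D$-fair. For $\util$ and
(rounded) $\lognash$, the objective equals the expected welfare. For $\egal$,
it equals $\E[e_\sigma]\leq\E[\egal(\mu)]$.

Every $D$-fair lottery gives such a pair: draw $\mu$, and let $\sigma$ consist
of $\mu|_D$ and the threshold $\egal(\mu)$. The objective then equals the
expected welfare in all three cases. Conversely, every feasible $(\lambda,X)$
comes from such a pair: draw $s$ with probability $\lambda_s$, and then draw
$\mu$ from a Birkhoff--von Neumann decomposition of $X^s/\lambda_s$. This $\mu$
uses only positive entries of $X^s$, and~\eqref{eq:law} holds.

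So the program is feasible exactly when a $D$-fair lottery exists, and
decomposing an optimal solution gives an optimal $D$-fair lottery. The program
has $O(n^{d+4})$ variables and constraints, which gives the time bound.
\end{proof}

Call agent $i$ \emph{flexible} if some item $j$ satisfies
$v_i(\items)/n\leq v_i(j)<\max_h v_i(h)$. An agent who uses at most two
distinct values is not flexible, since the lower of two values is below her
average.

\begin{corollary}\label{cor:few}
For each fixed $d$, the CKK claim (within $2^{-q}$ for $\lognash$) holds on
matching instances with at most $d$ flexible agents, and on these instances the
existence of an iEF lottery is decidable in polynomial time. This covers all
instances in which at most $d$ agents use more than two distinct values.
\end{corollary}
\begin{proof}
Let $D$ be the set of flexible agents. In a proportional matching, every other
agent holds an item of maximum value to her and envies nobody. So the $D$-fair
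lotteries are exactly the iEF lotteries, and Theorem~\ref{thm:alg} applies.
\end{proof}

In particular, the three values in Theorem~\ref{thm:exist} cannot be reduced to
two unless $\PeqNP$. Taking $D=\emptyset$ instead gives a weaker guarantee for
arbitrary values.

\begin{corollary}\label{cor:relax}
Given a matching instance that has an iEF lottery, one can compute in
polynomial time an ex-ante envy-free and ex-post proportional lottery whose
expected $\sw$ is at least that of every iEF lottery (up to $2^{-q}$ for
$\lognash$).
\end{corollary}

We finish with the exact status of the unrestricted statement.

\begin{theorem}\label{thm:equiv}
For each $\sw\in\{\util,\egal,\lognash\}$, the CKK claim for $\sw$ (within
$2^{-q}$ for $\lognash$) holds if and only if $\PeqNP$.
\end{theorem}
\begin{proof}
The claim implies $\PeqNP$ by Theorem~\ref{thm:opt}. Conversely, assume
$\PeqNP$. Call a lottery \emph{short} if its representation obeys the length
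bound of Lemma~\ref{lem:short}. The objective, rounded in the case of
$\lognash$, is linear, so some short iEF lottery is optimal. The following
question is in NP, and hence in P: is there a short iEF lottery whose
representation starts with a given string and whose objective value is at least
a given rational? Short lotteries have rational objective values of polynomial
length, so two distinct values differ by at least $2^{-p}$, with $p$ polynomial
in the input length. Binary search therefore finds a threshold that, among
short iEF lotteries, exactly the optimal ones reach. Extending the string one
bit at a time then produces one of them.
\end{proof}

\section{Open problems}
Corollary~\ref{cor:few} takes time $n^{O(d)}$ times a polynomial when there are
$d$ flexible agents. We do not know whether the problem is fixed-parameter
tractable in $d$. Corollary~\ref{cor:approx} concerns violations of size $1/n$,
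and leaves constant violations open. For values in $[0,1]$ and fixed
$\epsilon>0$, can an $\epsilon$-iEF lottery be found in polynomial time
whenever an iEF lottery exists? Finally, the utility maximization algorithm for
rent division in~\cite[Section~6.3]{CKK} also relies on 2EBM. We have not
determined the complexity of that problem, and it should be regarded as open.

\begin{thebibliography}{99}

\bibitem{B98}
E.~Balas.
Disjunctive programming: Properties of the convex hull of feasible points.
\emph{Discrete Applied Mathematics}, 89:3--44, 1998.

\bibitem{B46}
G.~Birkhoff.
Tres observaciones sobre el \'algebra lineal.
\emph{Universidad Nacional de Tucum\'an, Revista A}, 5:147--151, 1946.

\bibitem{CHR23}
I.~Caragiannis, K.~A. Hansen, and N.~Rathi.
On the complexity of Pareto-optimal and envy-free lotteries.
arXiv:2307.12605, 2023.

\bibitem{CKK}
I.~Caragiannis, P.~Kanellopoulos, and M.~Kyropoulou.
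On interim envy-free allocation lotteries.
\emph{Mathematics of Operations Research}, 50(4):3257--3282, 2025.
Conference version in \emph{EC 2021}, pages 264--284. arXiv:2102.07839.

\bibitem{K72}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{KSSY26}
Y.~Kawase, W.~Suksompong, H.~Sumita, and Y.~Yokoi.
Decomposition envy-freeness in random assignment.
arXiv:2604.16973, 2026.

\bibitem{L63}
E.~L. Lawler.
The quadratic assignment problem.
\emph{Management Science}, 9(4):586--599, 1963.

\bibitem{LHL26}
K.~Li, Y.~He, and Q.~Li.
Envy-free decompositions of random assignments: Settling four agents, and what
lies beyond.
arXiv:2609.35192, 2026.

\bibitem{PS87}
T.~R. Palfrey and S.~Srivastava.
On Bayesian implementable allocations.
\emph{Review of Economic Studies}, 54(2):193--208, 1987.

\bibitem{SG76}
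S.~Sahni and T.~Gonzalez.
P-complete approximation problems.
\emph{Journal of the ACM}, 23(3):555--565, 1976.

\bibitem{S86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\end{thebibliography}
\end{document}
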